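# The Communication Complexity of Heterogeneous Federated Sampling under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by federated Bayesian inference with nonconvex models, we ask how many bits $M$ agents must exchange to sample from $\pi\propto\exp(-\frac1M\sum_i f_i)$ on $\mathbb R^d$, when only agent $i$ knows $f_i$. The local potentials are smooth and may differ arbitrarily. The target need not be log-concave, but satisfies a log-Sobolev inequality with condition number $\kappa$. We give an algorithm, `FedCLD`, that uses $\tilde O(d(M+\sqrt M\kappa))$ bits in total, with polylogarithmic dependence on the accuracy and the heterogeneity. It is built on the drift correction that Zhu, Heath and Mitra developed for federated stochastic approximation. We also prove that every interactive protocol needs $\Omega(d(M+\sqrt M\kappa))$ bits, provided the dimension is high and $M$ exceeds a universal constant. In this regime, the two results determine the communication complexity in all three parameters, up to logarithmic factors.

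## 1 Introduction

The classical sampling problem is to draw a point from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. The standard tool is the Langevin diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$
It converges exponentially fast whenever $\pi$ satisfies a log-Sobolev inequality (LSI). For this reason, the LSI is a standard assumption for sampling beyond log-concavity [2]. In federated Bayesian learning, the data that define $f$ are spread over many devices, and the scarce resource is communication.

**Our Federated Sampling Setup.** Agent $i\in[M]$ holds a potential $f_i$. The agents must solve the following problem with as few bits as possible:
$$\boxed{\text{Output } X \text{ with } d_{TV}(\mathrm{Law}(X),\pi)\le\varepsilon,\quad\text{where } \pi\propto e^{-f},\ \ f=\frac1M\sum_{i=1}^Mf_i.}\tag{2}$$
Only the average potential is assumed to be well behaved. An individual $e^{-f_i}$ need not even be integrable.

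### 1.1 Motivation and Related Work

1. **Motivation 1: Federated Langevin Methods.** Quantization and local steps have been analyzed for strongly log-concave targets [3, 4]. Under an LSI, compressed Langevin algorithms are given in [5, 6]. Federated piecewise deterministic samplers are asymptotically exact [7].

   *Research Gap:* The guarantees in [5, 6] are polynomial in $1/\varepsilon$, and it is not known how far they are from optimal.

2. **Motivation 2: High-Accuracy Sampling.** Centralized samplers need $\tilde O(\kappa\sqrt d)$ queries under an LSI [8, 9]. Recent work makes the dimension dependence subpolynomial [10, 11, 12]. Any such sampler can be federated by collecting all $M$ gradients at each query.

   *Research Gap:* Since $\Omega(\kappa)$ queries are necessary [12], this approach must send $\Omega(M\kappa d)$ real numbers. Adding agents does not reduce any agent's load.

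3. **Motivation 3: Limits of Compression.** Lower bounds of order $Md$, up to logarithms, are known for distributed optimization [13, 14].

   *Research Gap:* We know of no lower bound for (2) that identifies the joint dependence on $M$, $d$ and $\kappa$.

**Table 1.** Total communication for problem (2) under an LSI.

| Approach | Communication |
|---|---|
| Langevin with error feedback [6] | $\tilde O(M\kappa^2d^2/\varepsilon^2)$ reals |
| Proximal sampler [8, 9], collecting all gradients | $\tilde O(M\kappa d^{3/2})$ reals |
| Any sampler collecting all gradients at each query [12] | $\Omega(M\kappa d)$ reals |
| **This work, upper bound** | $\tilde O(d(M+\sqrt M\kappa))$ bits |
| **This work, all protocols** | $\Omega(d(M+\sqrt M\kappa))$ bits |

**Key Questions.** *Can a non-log-concave target be sampled to high accuracy with a number of bits nearly linear in $d$? By how much can collaboration reduce the cost of ill-conditioning?*

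**Contributions.**

- **Algorithm.** We turn the drift correction of `FedHSA` [1] into a method for simulating (1) on a very fine grid, at a cost that does not grow with the number of grid points (Theorem 1).
- **Matching lower bound.** We show that this cost is optimal among all protocols, even those with unlimited computation and interaction (Theorem 2).
- **Analysis technique.** We construct a potential whose minimizer encodes the answers to about $\kappa/\sqrt M$ mean-estimation problems. Each problem costs $\Omega(Md)$ bits, although all of them reuse the same coordinates.

**More Related Work.** The correction in [1] is related to SVRG, SCAFFOLD and FedLin [15, 16, 17], and control variates appear in federated sampling in [3, 4]. Our algorithm also borrows:

- recursive gradient estimates from MARINA [18, 5];
- the hemisphere estimator of [19];
- Poisson acceptance rules from exact and high-accuracy simulation [20, 21, 22];
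- rejection of publicly proposed path segments from protocol compression [23].

Its analysis uses the forward–backward decomposition of [24].

Our lower bound draws on chain constructions and smooth selectors [25, 26], cheat sheets [27], and auxiliary coordinates that carry the players' data [28]. Lemma 6 is in the spirit of the distributed data processing inequality [29]. Its proof uses reverse hypercontractivity, as do the converses in [30]. Lemma 5 is a non-asymptotic instance of the link between gradient domination and the LSI found in [31].

## 2 Setting and Motivation

### 2.1 Setting

We use the blackboard model. The server relays every message to all agents, and each bit is counted once. The agents have shared and private randomness. The transcript and the shared randomness determine the next speaker and the output. The *cost* of a protocol is the expected number of bits sent.

We write $|\cdot|$ for the Euclidean norm. The symbols $C$ and $c_0$ denote positive universal constants that may change from line to line. We rescale space so that the LSI constant is one.

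**Assumption 1 (Smoothness).** For known $\kappa,G\ge1$, every $\nabla f_i$ is $\kappa$-Lipschitz and satisfies $|\nabla f_i(0)|\le G$.

**Assumption 2 (LSI).** For all smooth $g$, $\ \mathrm{Ent}_\pi(g^2)\le2\int|\nabla g|^2d\pi$.

Some bound like $G$ is needed to encode gradients with finitely many bits. It enters our cost only through a logarithm.

### 2.2 Motivation for a New Federated Sampling Algorithm

Compressed Langevin methods communicate at every step. The following standard observation shows that accuracy requires those steps to be small.

**Proposition 1.** *Let $f(x)=|x|^2/2$ and $\delta\in(0,1)$. Let $X_{k+1}=X_k-\delta g_k+\sqrt{2\delta}\,\xi_k$, where $\mathbb E[g_k\mid X_k]=X_k$ and $\xi_k$ is a fresh standard Gaussian. Then $\liminf_k\mathbb E|X_k|^2\ge d/(1-\delta/2)$, whereas $\mathbb E_\pi|X|^2=d$.*

We therefore want to take many small steps for each bit sent. Uncorrected local steps would pull each agent toward its own potential, which is the difficulty that [1] resolves for root finding.

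## 3 Proposed Algorithm: `FedCLD`

**The Core Idea.** `FedHSA` [1] adds to each local operator the difference between a global and a local operator, both evaluated at a common anchor. Given an anchor $\bar X$ and a public estimate $g$ of $\nabla f(\bar X)$, the corrected gradient of agent $i$ is
$$\boxed{\nabla f_i(x)+g-\nabla f_i(\bar X).}\tag{3}$$
These vectors average to $\nabla f(x)$, up to the error in $g$. Moreover, each lies within $\kappa|x-\bar X|$ of the public vector $g$, however different the potentials are. The agents can therefore propose a path with drift $-g$ from shared randomness, and use a few bits to accept or reject it. We call the resulting method Federated Corrected Langevin Diffusion (`FedCLD`).

**Phases.** Let $\ell=\log(2Md\kappa G/\varepsilon)$ and $R=\lceil40\kappa/\sqrt M\rceil$. A *phase* with parameters $(q,\delta)$ covers the time interval $[0,1]$. It has $J=Rq$ anchors $\bar X_j=X_{j/J}$, for $j=0,\dots,J-1$.

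Let $\underline t$ be $t$ rounded down to a multiple of $\delta$. For $t\in[j/J,(j+1)/J)$, set
$$\Delta_{i,t}=\nabla f_i(X_{\underline t})-\nabla f_i(\bar X_j),\qquad \lambda_t=\kappa|X_{\underline t}-\bar X_j|.$$
The number $\lambda_t$ is public and bounds every $|\Delta_{i,t}|$. The phase simulates the *ideal process*
$$dX_t=-\Big(g_j+\frac1M\sum_i\Delta_{i,t}\Big)dt+\sqrt2\,dW_t.\tag{4}$$

**Anchor gradients.** If $q$ divides $j$, every agent uploads $\nabla f_i(\bar X_j)$ to within Euclidean distance $\varepsilon/10$, and $g_j$ is the average.

Otherwise, $g_j$ is $g_{j-1}$ plus the average of $\lceil Md/q\rceil$ independent one-bit estimates. For each estimate, draw publicly a uniform agent $I$ and a vector $\zeta\sim N(0,I_d)$. Put
$$w=\nabla f_I(\bar X_j)-\nabla f_I(\bar X_{j-1}),\qquad \lambda=\kappa|\bar X_j-\bar X_{j-1}|.$$
Agent $I$ sends a random sign $s$ with mean $(|w|/\lambda)\,\mathrm{sign}\langle w,\zeta\rangle$, where $0/0=0$. The estimate is $\lambda s\zeta/\mathbb E|\zeta_1|$. Given $I$, it has mean $w$ and second moment at most $2d\lambda^2$.

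**Windows.** Let $\theta^{-2}=C\ell$ for a large constant $C$. A *window* ends at the next anchor time, or when $\int\lambda_t^2dt$ over the window reaches $2\theta^2$, whichever comes first.

> **Algorithm 1: one window.** Repeat until a proposal is accepted.
>
> 1. Using a public Brownian motion $W$, propose $dX_t=-g_j\,dt+\sqrt2\,dW_t$ until the window ends. Along this path, set $u_{i,t}=-\Delta_{i,t}/\sqrt2$.
> 2. Run a public $\mathrm{Poisson}(3)$ number of independent tests. In each test, draw publicly two independent uniform agents $I,I'$ and a fresh Brownian motion $W'$. These agents compute
> $$Y_1=\int\langle u_I,dW\rangle,\qquad Y_2=\int\langle u_I,dW'\rangle,\qquad Y_3=\int\langle u_{I'},dW'\rangle.$$
> They send independent random signs $s_1,s_2,s_3$, whose means are $Y_1,Y_2,Y_3$ clipped to $[-1,1]$. The test's score is $s_1-s_2s_3/2$.
> 3. Accept with probability $\prod_{\text{tests}}(\text{score}+3/2)/3$.

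The integrands are piecewise constant, so only finitely many Gaussian increments are needed.

**Schedule.** Let $q_0$ be the least power of two with $q_0\ge\sqrt M$. Set $J_0=Rq_0\ge40\kappa$ and $\delta_*=1/(J_0\lceil20\kappa d/\varepsilon^2\rceil)$. Start from $N(0,I_d/\kappa)$ and run the following phases, each from the endpoint of the previous one.

1. Run $\lceil\log_3(G^2+4\kappa d)\rceil$ phases with $(q,\delta)=(q_0,1/J_0)$. Here $\Delta_{i,t}=0$, so no tests are needed.
2. Run one phase with $\delta=\delta_*$ for each $q=q_0,q_0/2,\dots,2$.
3. Run $\lceil\log_3(25Rd/\varepsilon^2)\rceil$ phases with $(q,\delta)=(1,\delta_*)$.

Output the final point. The protocol aborts and outputs $0$ if an anchor or the number of windows exceeds the caps set in Appendix B.

## 4 Main Results and Discussion

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, `FedCLD` solves (2) at cost*
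$$O\Big(d\,(M+\sqrt M\kappa)\,\log^2\frac{2Md\kappa G}{\varepsilon}\Big).$$
*Its expected number of local gradient evaluations is polynomial in $M,d,\kappa,1/\varepsilon$ and $\log G$.*

**Theorem 2 (Lower Bound).** *There are universal constants $C,c_0$ with the following property. Suppose*
$$M\ge C,\qquad d\ge C(1+\kappa/\sqrt M)\log(Md),\qquad G\ge C(\kappa+\sqrt M)\sqrt d.$$
*Any protocol that solves (2) with $\varepsilon=1/10$ on all instances satisfying Assumptions 1 and 2 has cost at least $c_0\,d(M+\sqrt M\kappa)$ on one of them.*

In `FedCLD`, every message is either sent by all agents or by a uniformly chosen one. The expected load is therefore shared equally, which gives the following.

**Corollary 1 (Square-Root Speedup).** *In the regime of Theorem 2, for $\varepsilon\le1/10$, the optimal number of bits per agent is $\tilde\Theta\big(d(1+\kappa/\sqrt M)\big)$.*

**Discussion.**

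- *Benefit of collaboration.* The per-agent cost of ill-conditioning falls by a factor of $\sqrt M$, and a linear speedup is impossible. Once $M\ge\kappa^2$, each agent sends about as much as a single gradient.
- *Bits versus queries.* The query complexity of sampling is superpolylogarithmic in $d$ even for $\kappa=2$ [12]. At fixed $\kappa$, Theorem 1 needs only polylogarithmically many bits per agent and coordinate.
- *Limitations.* We minimize bits, and `FedCLD` uses many short sequential messages. The lower bound does not cover low dimensions or very small $M$.

## 5 Challenges and Proof Sketch

The proofs face three difficulties.

- Far from equilibrium, the diffusion leaves its anchor quickly, and refreshing the anchor exactly that often is too expensive.
- The output is a single point, which carries only $\tilde O(d)$ bits at polynomial precision. A counting argument therefore cannot produce a factor of $\kappa$.
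- The hard potential must be an average of privately known functions, and it must satisfy a global LSI.

**Proof Sketch.** For Theorem 1, we bound the total squared displacement between anchors by the current relative entropy. This controls both the error in $g_j$ and the number of windows. The schedule keeps the relative entropy below $Jd$ while $J$ decreases.

For Theorem 2, the potential has $k\asymp\kappa/\sqrt M$ stages. In stage $j$, the average of the agents' noisy vectors loads a codeword $c_j$ into a large register. A private table converts $c_j$ into a short label $b_j$. The label steers a small block of coordinates into a well, and this frees the register for the next stage.

The well is hidden in a set-disjointness instance. Hence a protocol can find $b_j$ only by nearly identifying $c_j$, and this costs $\Omega(Md)$ bits per stage.

## 6 Conclusion

For sufficiently many agents in high dimension, federated sampling under an LSI costs $\tilde\Theta(d(M+\sqrt M\kappa))$ bits. Three questions remain.

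1. Can the same cost be achieved with $\tilde O(\kappa)$ rounds of interaction?
2. Our hard instances start far from the target. Does a warm start reduce the cost?
3. What is the complexity when $\kappa\gg d\sqrt M$?

## Appendix A: Basic Results

We use the following known facts. Information is measured in nats, and $\mathsf H$ denotes Shannon entropy.

- **(F1) Donsker–Varadhan.** $\mathbb E_P\varphi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$. Moreover, $\mathrm{KL}(P\|Q)$ is the least constant for which this holds for all bounded $\varphi$.
- **(F2) Girsanov.** Suppose an adapted drift $e_t$ is added to (1). The path law then has relative entropy at most $\frac14\mathbb E\int|e_t|^2dt$ with respect to (1) with the same start.
- **(F3) Hypercontractivity [32].** The diffusion (1) is reversible for $\pi$. Under Assumption 2, its semigroup satisfies $\|P_1\varphi\|_{L^8(\pi)}\le\|\varphi\|_{L^2(\pi)}$, since $1+e^2\ge8$.
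- **(F4) Entropy inequalities [32].**
  - A 1-strongly log-concave law on a convex set satisfies $\mathrm{Ent}(g^2)\le2\mathbb E|\nabla g|^2$ and $\mathrm{Var}(g)\le\mathbb E|\nabla g|^2$.
  - If $\int\phi^2dz=1$, then $\int\phi^2\log\phi^2dz\le2\int|\nabla\phi|^2dz$.
  - $\mathrm{Ent}$ is subadditive on nonnegative functions.
  - For every constant $a$, $\ \mathrm{Ent}((g+a)^2)\le\mathrm{Ent}(g^2)+2\mathbb Eg^2$.
- **(F5) Reverse hypercontractivity [33].** Let $\xi,Z$ be independent standard Gaussian vectors, let $g\ge0$, and let $t\in(0,1)$. Then
$$\mathbb E_\xi\log\mathbb E_Z\,g(\sqrt t\,\xi+\sqrt{1-t}\,Z)\ge\tfrac1{1-t}\log\mathbb E\,g(Z)^{1-t}.$$
- **(F6) Gilbert–Varshamov.** $\mathbb R^n$ contains at least $e^{n/8}$ unit vectors with pairwise distances at least 1.
- **(F7) Disjointness [34].** Suppose $r$ players hold subsets of $[N]$. The sets are either pairwise disjoint, or *uniquely intersecting*: they share one element and are otherwise pairwise disjoint. Distinguishing the two cases with error at most $1/20$ requires $\Omega(N/r^2)$ blackboard bits.

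**Proof of Proposition 1.** Unbiasedness gives $\mathbb E|X_{k+1}|^2\ge(1-\delta)^2\mathbb E|X_k|^2+2\delta d$. Iterating proves the claim. ∎

**Lemma 1.** *Let $dX_t=-(\nabla f(X_t)+e_t)dt+\sqrt2\,dW_t$ on $[0,1]$, with $e$ adapted. Let $H$ and $H'$ be the relative entropies of $X_0$ and $X_1$ with respect to $\pi$, and let $\mathcal E=\mathbb E\int_0^1|e_t|^2dt$.*

*(a) $H'\le H/4+\mathcal E/2$.*

*(b) For any $n$ deterministic intervals $[s_l,t_l]\subset[0,1]$ with disjoint interiors and lengths at most $\tau$,*
$$\mathbb E\sum_l|X_{t_l}-X_{s_l}|^2\le8\tau(nd+H+\mathcal E).$$

*Proof.* (a) Let $\varphi$ be bounded. Apply (F1) and (F2) conditionally on $X_0$. Then apply (F1) to $X_0$, followed by (F3). This gives
$$\mathbb E\varphi(X_1)\le\frac{\mathcal E}2+2\,\mathbb E\log P_1e^{\varphi/2}(X_0)\le\frac{\mathcal E}2+\frac H4+2\log\|P_1e^{\varphi/2}\|_8\le\frac{\mathcal E}2+\frac H4+\log\mathbb E_\pi e^\varphi .$$
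The claim follows from (F1).

(b) First consider the stationary version of (1). The vectors
$$\zeta_l=X_{t_l}-X_{s_l}+\int_{s_l}^{t_l}\nabla f(X_t)\,dt$$
are independent, with laws $N(0,2(t_l-s_l)I)$. By reversibility, the same is true of
$$\zeta_l'=X_{s_l}-X_{t_l}+\int_{s_l}^{t_l}\nabla f(X_t)\,dt.$$
Since $X_{t_l}-X_{s_l}=(\zeta_l-\zeta_l')/2$, convexity gives
$$\mathbb E\exp\Big(\frac1{8\tau}\sum_l|X_{t_l}-X_{s_l}|^2\Big)\le2^{nd/2}.$$
By (F2), the perturbed path law has relative entropy at most $H+\mathcal E/4$ with respect to the stationary one. Apply (F1). ∎

## Appendix B: Analysis of `FedCLD`

**Lemma 2.** *Let $\theta\le1$. Given any history, Algorithm 1 uses $O(1)$ bits in expectation. Its output is within total variation distance $Ce^{-1/(8\theta^2)}$ of one window of (4).*

*Proof.* Let $\bar u=\frac1M\sum_iu_i$. Every agent satisfies $\int|u_i|^2dt\le\theta^2$. By Girsanov's theorem, the ideal window has density $e^\Phi$ with respect to the proposal, where
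$$\Phi=\int\langle\bar u,dW\rangle-\frac12\int|\bar u|^2dt=\mathbb E\big[Y_1-Y_2Y_3/2\,\big|\,W\big].$$
Also $\|e^\Phi\|_2\le e^{\theta^2/2}$.

Let $\tilde\Phi\in[-3/2,3/2]$ be the mean score given $W$. By the Poisson generating function, the acceptance probability given $W$ is $e^{\tilde\Phi-3/2}\ge e^{-3}$. The expected number of bits is therefore at most $9e^3$.

The output has density proportional to $e^{\tilde\Phi}$. Its total variation error is thus at most
$$\mathbb E|e^\Phi-e^{\tilde\Phi}|\le\|e^\Phi+e^{\tilde\Phi}\|_2\,\|\Phi-\tilde\Phi\|_2 .$$
Each $Y_l$ is the endpoint of a continuous martingale with quadratic variation at most $\theta^2$. So clipping changes $Y_1-Y_2Y_3/2$ with probability at most $6e^{-1/(2\theta^2)}$, and the change has $L^4$ norm at most $C$. Jensen's and Hölder's inequalities give $\|\Phi-\tilde\Phi\|_2\le Ce^{-1/(8\theta^2)}$. ∎

**Lemma 3.** *Consider any phase of the ideal process, with initial and final relative entropies $H$ and $H'$. Then*
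$$H'\le H/3+0.02\,Jd\,\mathbf 1\{q>1\}+13\kappa^2\delta d+\varepsilon^2/50.\tag{5}$$
*If $\delta=\delta_*$ and $H\le Jd$, then also $\mathbb E\int_0^1\lambda_t^2dt\le\sqrt M\kappa d$.*

*Proof.* The drift error is
$$e_t=g_j-\nabla f(\bar X_j)+\nabla f(X_{\underline t})-\nabla f(X_t).$$
The quantity $\mathcal E$ is finite, because there are finitely many steps and each preserves square integrability. Put $S=H+\mathcal E$. We split $e_t$ into three parts and bound the expected time integral of each squared norm.

*Rounding of uploads.* This contributes at most $\varepsilon^2/100$.

*One-bit estimates.* These occur only if $q>1$. Their errors are martingale differences. The error at anchor $j$ has conditional second moment at most $(2q/M)\kappa^2|\bar X_j-\bar X_{j-1}|^2$, and it persists for time at most $1/R$. By Lemma 1(b), the contribution is at most
$$\frac1R\cdot\frac{2q\kappa^2}M\cdot\frac8J(Jd+S)=\frac{16\kappa^2}{MR^2}(Jd+S)\le0.01(Jd+S).$$

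*Discretization.* We have $\delta\le1/(40\kappa)$. By Lemma 1(b), the contribution is at most
$$\kappa^2\int_0^\delta\mathbb E\sum_l|X_{l\delta+s}-X_{l\delta}|^2ds\le8\kappa^2\delta^2(d/\delta+S)\le8\kappa^2\delta d+0.005S.$$

Now $\mathcal E$ is at most three times the sum of these contributions. Solving for $\mathcal E$ gives
$$\mathcal E\le0.05H+0.04\,Jd\,\mathbf 1\{q>1\}+26\kappa^2\delta d+\varepsilon^2/25.$$
Lemma 1(a) then yields (5).

If $\delta=\delta_*$, then $13\kappa^2\delta d\le\varepsilon^2/50$. If also $H\le Jd$, the last display gives $S\le2Jd$. Apply Lemma 1(b) at each fixed offset from the anchors and integrate over the offset:
$$\mathbb E\int_0^1\lambda_t^2dt\le\frac{\kappa^2}J\cdot\frac8J\cdot3Jd\le\frac{24\kappa^2d}R\le\sqrt M\kappa d.\qquad∎$$

**Proof of Theorem 1.**

*Accuracy of the ideal process.* By the LSI, the initial relative entropy is at most
$$\tfrac12\mathbb E|\nabla f(X_0)-\kappa X_0|^2\le G^2+4\kappa d.$$
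We apply (5) to the three parts of the schedule.

1. Here $H'\le H/3+0.03J_0d$, so this part ends with $H\le J_0d$.
2. Here $H\le Jd$ implies $H'\le Jd/2$. The invariant $H\le Jd$ therefore survives each halving of $J$.
3. Here $H'\le H/3+\varepsilon^2/25$. The invariant persists, and this part ends with $H\le\varepsilon^2/10$.

By Pinsker's inequality, the ideal output is within $\varepsilon/4$ of $\pi$.

*Caps.* There are $O(\ell)$ phases. By Lemma 3, the expected number of ideal windows is at most
$$\bar N=C\ell\,(J_0+\sqrt M\kappa d/\theta^2).$$
Cap the number of windows at $4\bar N/\varepsilon$. The ideal process exceeds this cap with probability at most $\varepsilon/4$.

In every phase, $H+\mathcal E\le e^{O(\ell)}$. Lemma 1(b) therefore gives $\mathbb E|X_t|^2\le e^{O(\ell)}$ at all times. Cap the norm of the anchors at $e^{C\ell}$. For large $C$, Markov's inequality and a union bound show that the ideal process exceeds this cap with probability at most $\varepsilon/4$.

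*Coupling.* If the constant in $\theta^{-2}=C\ell$ is large enough, the error in Lemma 2 is at most $\varepsilon^2/(16\bar N)$. Couple the protocol with the capped ideal process, one window at a time. They disagree with probability at most $\varepsilon/4$, so the total error is at most $\varepsilon$. The protocol's expected number of windows is at most
$$\bar N+(\varepsilon/4)(4\bar N/\varepsilon)=2\bar N.$$

*Cost.* The windows use $O(\bar N)$ bits in expectation. Under the cap, each uploaded coordinate takes $O(\ell)$ bits. So each phase spends $O(RMd\ell)$ bits on uploads, and at most $J\lceil Md/q\rceil=O(RMd)$ bits on one-bit estimates. Since $RM=O(M+\sqrt M\kappa)$, the total is $O(\ell^2d(M+\sqrt M\kappa))$.

Finally, each bit requires $O(1/\delta_*)$ gradient evaluations, which proves the last claim. ∎

## Appendix C: Analysis of the Lower Bound

### C.1 The Hard Potential

By (F6), fix two families of unit vectors, each with pairwise distances at least 1:

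- a code $\mathcal C\subset\mathbb R^n$ with $|\mathcal C|\ge e^{n/8}$;
- label vectors $u_1,\dots,u_N\in\mathbb R^m$, where $m=\lceil8\log N\rceil$.

The variable is $z=(x_1,\dots,x_k,a)$, with blocks $x_j\in\mathbb R^m$ and a register $a\in\mathbb R^n$. Thus $d=km+n$.

Stage $j$ is specified by a vector $A_j\in\mathbb R^n$, a table $T_j:\mathcal C\to[N]$, and sets $S_j=(S_{j,1},\dots,S_{j,r})$ in $[N]$. Put $w_j(p)=\frac1r\#\{l:p\in S_{j,l}\}$.

We call the stage *valid* if $|A_j-c_j|\le1/8$ for some $c_j\in\mathcal C$, and the sets intersect uniquely in $b_j=T_j(c_j)$. In that case $w_j(b_j)=1$, and $w_j(p)\le1/r$ for $p\neq b_j$.

Fix the following smooth functions on $[0,\infty)$.

- $v$ is convex and nonnegative, and vanishes exactly on $[0,0.7]$. It has $v''\le1$ everywhere and $v''=1$ on $[1,\infty)$.
- $\psi$ is nondecreasing, with $\psi'(s)=10s$ on $[0,0.4]$ and $\psi=0$ on $[1/2,\infty)$.
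- $\chi_{s,t}$ is nonincreasing, equals 1 up to $s$, and equals 0 from $t$ on. It has $|\chi_{s,t}'|\le2/(t-s)$.

Define *selectors* $s_j$ by
$$\eta_l=\chi_{3/4,4/5}(|x_l|),\qquad\sigma_j=\sum_{l\le j}\eta_l^2,\qquad s_j=\chi_{0,1}(\sigma_{j-1})-\chi_{0,1}(\sigma_j).$$
Define *decoders* $D_j(a)=\sum_{c\in\mathcal C}\chi_{1/4,1/2}(|a-c|)\,u_{T_j(c)}$.

With $\gamma=1/128$ and a constant $\Lambda\ge1$ chosen below, set
$$\begin{aligned}F(z)={}&\frac{|a|^2}2+\Lambda\sum_jv(|x_j|)+\Lambda\sum_{j,p}w_j(p)\,\psi(|x_j-u_p|)\\&-\sum_js_j\,\chi_{10,20}(|a|)\langle a,A_j\rangle-\gamma\sum_js_j\langle D_j(a),x_j\rangle.\end{aligned}\tag{6}$$

**Lemma 4.**

*(a) For arbitrary vectors $A_j$, the fourth term of (6) has gradient and Hessian of norm at most $C\max_j|A_j|$. For the fifth term, these norms are at most $C$.*

*(b) There are universal constants $\Lambda$ and $r$ such that the following holds when all stages are valid. We have $\|\nabla^2F\|\le C$, and $F$ has a unique minimizer $z^*$. On the ball of radius $1/20$ around $z^*$, we have $\nabla^2F\succeq I$ and $|x_j-u_{b_j}|\le1/10$ for all $j$. Finally, for all $z$,*
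$$|\nabla F(z)|\ge\min\{c_0,|z-z^*|\},\qquad F(z)-F(z^*)\le C\big(k+|\nabla F(z)|^2\big).\tag{7}$$

*Proof.* (a) Let dots denote derivatives along a unit direction $h$, whose block components are $h_l$. We claim that
$$\sum_j\big(|s_j|+|\dot s_j|+|\ddot s_j|\big)\le C.$$
Only the indices up to the first $j$ with $\sigma_j\ge1$ contribute. On that range, the sequences $\sigma_j,\dot\sigma_j,\ddot\sigma_j$ start at zero. Their total variations in $j$ are at most
$$2,\qquad C\sum_l\eta_l|h_l|\le C,\qquad C\sum_l|h_l|^2\le C,$$
respectively. The three sums in the claim are total variations of fixed smooth functions of $(\sigma_j,\dot\sigma_j,\ddot\sigma_j)$. This proves the claim.

The selector $s_j$ vanishes near any point with $|x_j|>4/5$. At all other points, the two factors multiplying $s_j$ in (6), together with their first two derivatives, are bounded by $C|A_j|$ and $C$ respectively. Here we use that the bumps in $D_j$ do not overlap. The product rule gives (a).

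(b) The wells $\psi(|x-u_p|)$ do not overlap either, so (a) gives the Hessian bound.

*One block.* For a unit vector $u$, let $U(x)=v(|x|)+\psi(|x-u|)$. We claim that $\nabla U(x)\ne tu$ in each of two cases:

- (i) $t=0$, $\ |x|\ge3/4$ and $|x-u|\ge1/10$;
- (ii) $t>0$ and $|x|\le3/4$.

Indeed, $\nabla U(x)$ is a nonnegative combination of $x$ and $x-u$. In either case, equality would force $x=\rho u$ with $0<\rho\le0.9$ and
$$0<v'(\rho)=\psi'(1-\rho)+t.$$
Then $\rho>0.7$, so $v'(\rho)\le0.2<1\le\psi'(1-\rho)$. This is a contradiction.

The norm $|\nabla U(x)-tu|$ depends only on the position of $x$ in a plane containing $x$ and $u$, and it grows at infinity. By compactness in that plane, it has a positive lower bound in each case, depending only on $t$.

*Some block is unfinished.* Call block $j$ *finished* if $|x_j-u_{b_j}|\le1/10$. Let $j$ be the first unfinished block, and take $u=u_{b_j}$. The wells with $p\neq b_j$ contribute at most $C\Lambda/r$ to $|\nabla_{x_j}F|$.

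If $|x_j|\ge3/4$, then case (i) and part (a) give
$$|\nabla_{x_j}F|\ge c_0\Lambda-C-C\Lambda/r.$$
This is at least 1 once we choose $\Lambda$, and then $r$, large enough.

If $|x_j|<3/4$, then near $z$ we have $s_j=1$ and all other selectors vanish. The fifth term of (6) contributes at most $8\gamma=1/16$ to $|\nabla_aF|$. There are three subcases.

- If $|a|>10$, then $|\nabla_aF|\ge10-5|A_j|-1/16>1$.
- If $|a|\le10$ and $|a-c_j|>1/4$, then $|\nabla_aF|\ge|a-A_j|-1/16\ge1/16$.
- If $|a-c_j|\le1/4$, then $D_j(a)=u$, and so $|\nabla_{x_j}F|\ge|\Lambda\nabla U(x_j)-\gamma u|-C\Lambda/r$. By case (ii), this exceeds a positive constant once $r$ is large enough.

*All blocks are finished.* This region is convex, and all selectors vanish on it. Up to an additive constant, $F$ equals
$$\frac{|a|^2}2+\Lambda\sum_j\big(v(|x_j|)+5|x_j-u_{b_j}|^2\big)$$
there, so it is 1-strongly convex. Its critical point $z^*$ has $a=0$ and $x_j=\rho u_{b_j}$, where $10(1-\rho)=v'(\rho)\le0.3$. Hence the region contains the ball of radius $1/20$ around $z^*$. Strong convexity gives $|\nabla F(z)|\ge|z-z^*|$ throughout the region.

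This proves the first inequality in (7). Since $F$ is coercive, its only critical point $z^*$ is the minimizer.

Finally, $|\nabla_{x_j}F|\ge|x_j|-C$ and $|\nabla_aF|\ge|a|-C$ everywhere. Therefore
$$F(z)-F(z^*)\le C|z-z^*|^2\le C\big(k+|\nabla F(z)|^2\big).\qquad∎$$

**Lemma 5.** *Suppose all stages are valid. Let $f(z)=\beta F(z/\sqrt\beta)$, where $\beta$ is a large enough universal multiple of $d$, and let $\pi\propto e^{-f}$. Let $\mathcal B$ be the ball of radius $\sqrt\beta/20$ around $\sqrt\beta z^*$. Then $\pi(\mathcal B)\ge0.99$, and for all smooth $g$,*
$$\mathrm{Ent}_\pi(g^2)\le Ck\,\mathcal D(g),\qquad\text{where }\mathcal D(g)=\int|\nabla g|^2d\pi.$$

*Proof.* It suffices to treat bounded $g$ with bounded gradient. Since $F$ grows quadratically, $\pi$ has Gaussian tails. With $\phi=g\sqrt\pi$, integration by parts gives
$$\mathcal D(g)=\int|\nabla\phi|^2dz+\int\Big(\frac14|\nabla f|^2-\frac12\operatorname{tr}\nabla^2f\Big)g^2d\pi.$$
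Let $\mathcal B'$ be the ball concentric with $\mathcal B$, of half the radius. Outside $\mathcal B'$, (7) and the choice of $\beta$ give $|\nabla f|^2\ge c_0\beta\ge4\operatorname{tr}\nabla^2f$. So whenever $g$ vanishes on $\mathcal B'$,
$$\int|\nabla\phi|^2dz+\frac18\int|\nabla f|^2g^2d\pi\le\mathcal D(g).\tag{8}$$

Choose smooth functions with $\varphi_1^2+\varphi_2^2=1$ and gradients of norm at most $C/\sqrt\beta$, such that $\varphi_1=1$ on $\mathcal B'$ and $\varphi_1=0$ outside $\mathcal B$. Applying (8) to $\varphi_2$ gives $\pi(\mathcal B^c)\le C/\beta^2\le0.01$.

Strong convexity on $\mathcal B$ now gives $\log\int e^{-(f-\min f)}dz\le Cd$. Together with (7), this shows that $-\log\pi\le Ck|\nabla f|^2$ outside $\mathcal B'$.

*Functions vanishing on $\mathcal B'$.* Normalize so that $\int g^2d\pi=1$. By (F4) and (8),
$$\mathrm{Ent}_\pi(g^2)=\int\phi^2\log\phi^2dz-\int g^2\log\pi\,d\pi\le Ck\,\mathcal D(g).$$

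*Functions vanishing outside $\mathcal B$.* Apply (F4) to $\pi(\cdot\mid\mathcal B)$. This gives
$$\mathrm{Ent}_\pi(g^2)\le2\mathcal D(g)+\log\frac1{\pi(\mathcal B)}\int g^2d\pi.$$

*General functions.* Let $\tilde g=g-\mathbb E_\pi[g\mid\mathcal B]$. By (F4), $\int_{\mathcal B}\tilde g^2d\pi\le\mathcal D(g)$. The gradients of $\varphi_1,\varphi_2$ are supported in $\mathcal B$, so $\mathcal D(\varphi_l\tilde g)\le C\mathcal D(g)$ for $l=1,2$. Applying (8) to $\varphi_2\tilde g$ then gives $\int\tilde g^2d\pi\le C\mathcal D(g)$. By (F4) and the two special cases,
$$\mathrm{Ent}_\pi(g^2)\le\sum_{l=1}^2\mathrm{Ent}_\pi(\varphi_l^2\tilde g^2)+2\int\tilde g^2d\pi\le Ck\,\mathcal D(g).\qquad∎$$

### C.2 Bounding the Information in the Transcript

The next lemma allows an arbitrary prior. We need this because $c_j$ is a codeword, so its coordinates are dependent.

**Lemma 6.** *Let $c$ be a random unit vector in $\mathbb R^n$. Let $A_i=c+\tau Z_i$, where the $Z_i$ are independent standard Gaussians, independent of $c$. Suppose a finite-valued $\Pi$ satisfies $\mathbb P(\Pi=\omega\mid c,A)=\prod_iq_i^\omega(A_i)$ for some nonnegative functions $q_i^\omega$. Then for every $t\in(0,1/2]$,*
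$$I(c;\Pi)\le\frac1{2t\tau^2}+2t\,I(Z;\Pi\mid c).$$

*Proof.* Let $y=c+\tau\sqrt t\,\xi$, where $\xi$ is an independent standard Gaussian. Let $P_c$ be the law of $\Pi$ given $c$. Let $Q_y$ be its law on the inputs $y+\tau\sqrt{1-t}\,Z_i$, for fixed $y$. Then
$$I(c;\Pi)\le I(c;y)+I(c;\Pi\mid y)\le\frac1{2t\tau^2}+\mathbb E\,\mathrm{KL}(P_c\|Q_y).$$

Given $c$ and $\Pi=\omega$, the $Z_i$ are independent. Their densities with respect to the Gaussian measure are $g_i(z)\propto q_i^\omega(c+\tau z)$. Moreover,
$$\frac{Q_y(\omega)}{P_c(\omega)}=\prod_i\mathbb E_Z\,g_i\big(\sqrt t\,\xi+\sqrt{1-t}\,Z\big).$$
By (F5) and Jensen's inequality,
$$\mathbb E_\xi\log\frac{P_c(\omega)}{Q_y(\omega)}\le-\frac1{1-t}\sum_i\log\mathbb E\,g_i^{1-t}\le\frac t{1-t}\sum_i\mathbb E[g_i\log g_i].$$
Averaged over $(c,\omega)$, the last sum equals $I(Z;\Pi\mid c)$. ∎

We use the lemma with $M'\ge25600$ agents, $\tau^2=M'/(256n)$ and $t=12800/M'$. It then gives
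$$I(c;\Pi)\le\frac n{100}+\frac{25600}{M'}\,I(Z;\Pi\mid c).\tag{9}$$

**Lemma 7.** *Let $N\ge Cr^2(B+r)$. There is a distribution $\mathcal S$ on uniquely intersecting $r$-tuples of subsets of $[N]$ with two properties. The common element is uniform, and no $B$-bit protocol finds it with probability greater than $1/10$.*

*Proof.* Suppose no distribution has the second property. By the minimax theorem, some public-coin $B$-bit protocol finds the common element with probability at least $1/10$ on every uniquely intersecting input. Run it 30 times, and check each candidate using $r$ bits. This contradicts (F7).

So a hard distribution exists. Averaging it over all permutations of $[N]$ preserves hardness and makes the common element uniform. ∎

### C.3 Proof of Theorem 2

Let $C_1$ be a large constant. First suppose that $\kappa\ge C_1\sqrt M$, and put $k=\lfloor\kappa/(C_1\sqrt M)\rfloor$.

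Suppose a protocol has cost at most $B/100$ on every instance, where $B$ is a positive integer. We show that $B\ge c_0kMd$, and we may assume $B\le kMd$. Take $N=\lceil CkMd\rceil$, so that Lemma 7 applies. The hypothesis on $d$ ensures that $n=d-km\ge d/2$, and that $\log N$ is at most an arbitrarily small constant times $n$.

**Step 1: Distributing the potential.** Form $r+2$ disjoint groups of $M'=\lfloor M/(r+2)\rfloor$ agents: $r$ *set groups*, one *table group* and one *vector group*.

Independently for each stage $j$, make the following draws.

- Draw $c_j\in\mathcal C$ and the table $T_j$ independently and uniformly.
- Draw $S_j$ from $\mathcal S$, conditioned on having common element $b_j=T_j(c_j)$.
- For each agent $i$ in the vector group, draw $A_{i,j}=c_j+\tau Z_{i,j}$, with $\tau$ as in (9). Let $A_j$ be their average.

Every agent's function $F_i$ contains the first two terms of (6). A group member adds $M/M'$ times a private term:

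- in set group $l$, the term $\frac\Lambda r\sum_j\sum_{p\in S_{j,l}}\psi(|x_j-u_p|)$;
- in the table group, the fifth term of (6);
- in the vector group, the fourth term of (6), with $A_{i,j}$ in place of $A_j$.

The $F_i$ average to $F$. Set $f_i(z)=\beta F_i(z/\sqrt\beta)$.

A standard Gaussian in $\mathbb R^n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. Hence, with probability at least $0.99$, all stages are valid and all $|A_{i,j}|\le2\sqrt M$.

On this event, Lemma 4 gives $\|\nabla^2f_i\|\le C\sqrt M$ and $|\nabla f_i(0)|\le C\sqrt{Md}$. By Lemma 5, rescaling space by $\sqrt{Ck}$ yields Assumption 2. After rescaling, the gradients are $Ck\sqrt M$-Lipschitz and have norm at most $C\sqrt{kMd}$ at zero. So Assumption 1 holds for large $C_1$.

A point of $\mathcal B$ reveals every $b_j$. Extend the protocol arbitrarily to inadmissible inputs, stop it after $B$ bits, and fix its coins by averaging. We obtain a deterministic protocol with transcript $\Pi$, whose guesses $\hat b_j(\Pi)$ are all correct with probability at least $0.85$.

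**Step 2: Choosing a stage.** Write $\Theta_j=(c_j,T_j,S_j)$, $\ \Theta=(\Theta_j)_j$ and $Z_j=(Z_{i,j})_i$. The $Z_j$ are independent given $\Theta$, so
$$\sum_jI(Z_j;\Pi\mid\Theta)\le I(Z_1,\dots,Z_k;\Pi\mid\Theta)\le B.$$
Fix $j$ with $I(Z_j;\Pi\mid\Theta)\le B/k$.

**Step 3: Finding the label confines the codeword to a short list.** Condition on $\Theta_{-j}$, and let $P$ be the resulting input law. Let $Q$ be the same law, except that $S_j\sim\mathcal S$ is independent of everything else. Under both laws, $b_j$ denotes the common element of $S_j$. Then
$$\frac{dP}{dQ}=N\,\mathbf 1\{T_j(c_j)=b_j\}.$$
Under $Q$, the set groups can simulate all other agents with public coins. So Lemma 7 gives $Q(\hat b_j=b_j)\le1/10$.

For a transcript $\omega$, let $\mathcal T_\omega$ be the set of tables $T_j$ consistent with the table group's messages. By the rectangle property, under $Q$ and given $(\Pi,c_j,b_j)$, the table $T_j$ is uniform on $\mathcal T_\Pi$.

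Let $p_\omega(c,b)$ be the fraction of tables $T\in\mathcal T_\omega$ with $T(c)=b$. The laws of $(\Pi,c_j,b_j)$ therefore satisfy
$$P(\omega,c,b)=N\,p_\omega(c,b)\,Q(\omega,c,b).$$
Define the list $\mathcal L_\omega=\{c:p_\omega(c,\hat b_j(\omega))\ge2/N\}$. It follows that
$$P\big(\hat b_j=b_j,\ c_j\notin\mathcal L_\Pi\big)\le2\,Q(\hat b_j=b_j)\le1/5.$$

Next we bound the size of the list. There are at most $2^B$ transcripts, and $T_j$ is uniform under $P$. So with probability at least $0.99$, the set $\mathcal T_\Pi$ contains at least a $2^{-B}/100$ fraction of all tables.

On that event, let $T$ be uniform on $\mathcal T_\Pi$. Subadditivity of entropy gives
$$\sum_{c\in\mathcal C}\mathrm{KL}\big(\mathrm{Law}(T(c))\,\big\|\,\mathrm{Unif}[N]\big)\le B+5.$$
By Pinsker's inequality, each listed codeword contributes at least $2/N^2$ to this sum. Hence $|\mathcal L_\Pi|\le N^2(B+5)$.

Now average over $\Theta_{-j}$. With probability at least $0.85-0.2-0.01>1/2$, the codeword $c_j$ lies in a list of at most this size, determined by $(\Pi,\Theta_{-j})$. Therefore
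$$\mathsf H(c_j\mid\Pi,\Theta_{-j})\le\tfrac12\log|\mathcal C|+C\log N.\tag{10}$$

**Step 4: A short list is expensive.** Let $Y=(\Theta_{-j},T_j,S_j)$. The pair $(\Theta_{-j},T_j)$ is independent of $c_j$, and $S_j$ depends on $c_j$ only through $b_j$. So $\mathsf H(c_j\mid Y)\ge\log|\mathcal C|-\log N$. By (10),
$$I(c_j;\Pi\mid Y)\ge n/16-C\log N\ge n/20.$$

Given $Y$, all inputs outside the vector group are fixed. Within that group, the noise of the other stages acts as independent private randomness. The transcript therefore has the product form required by Lemma 6.

Apply (9) for each value of $Y$, and average. Since $(Y,c_j)=\Theta$, Step 2 gives
$$\frac n{20}\le\frac n{100}+\frac{25600}{M'}\cdot\frac Bk .$$
Hence $B\ge c_0kMd$. This is of order $d(M+\sqrt M\kappa)$, because $\kappa\ge C_1\sqrt M$.

**Step 5: Small condition numbers.** If $\kappa<C_1\sqrt M$, it suffices to prove a lower bound of $c_0Md$.

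Take $n=d$ and $M'=M$. Draw $c$ uniformly from $\mathcal C$, and set
$$A_i=c+\tau Z_i,\qquad f_i(z)=\tfrac12\big|z-16\sqrt d\,A_i\big|^2.$$
The target is a Gaussian with identity covariance. With probability at least $0.99$, Assumption 1 holds and a sample from $\pi$, divided by $16\sqrt d$, lies within $1/4$ of $c$.

As in Step 1, a protocol of cost $B/100$ gives a deterministic $B$-bit protocol that identifies $c$ with probability at least $0.85$. Fano's inequality gives $I(c;\Pi)\ge d/20$. Since $I(Z;\Pi\mid c)\le B$, inequality (9) yields $B\ge c_0Md$. ∎
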